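\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\iw}{\mathrm{iw}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\EXT}{\mathrm{EXT}}
\newcommand{\EXP}{\mathrm{EXP}}
\newcommand{\DD}{\mathcal{D}}

\title{Which Graphs Make Default Logic and\\ Autoepistemic Logic Hard?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Default logic and autoepistemic logic are fixed-parameter tractable with respect to tree width. We show that their complexity on a given graph is governed by a different parameter, which we call \emph{interface width}. For theories of size $n$ and interface width $w$, the existence of a stable extension or expansion can be decided in time $2^{w^{O(1)}}n^{O(1)}$.

Conversely, on \emph{every} graph of large interface width $w$, both problems encode 3-colourability of arbitrary graphs with $w^{\Omega(1)}$ vertices. The encoding puts a constant number of subformulae and defaults on each vertex and uses clauses of unbounded length. Suppose that 3-colourability of $m$-vertex graphs needs circuits of size $2^{m^{\Omega(1)}}$ for all large $m$. Then, for theories placed in this way on an arbitrary class of graphs, either problem is solvable in quasi-polynomial time if and only if the class has polylogarithmic interface width.
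\end{abstract}

\section{Introduction}

Default logic \cite{reiter} and autoepistemic logic \cite{moore} are two of the classical formalisms for non-monotonic reasoning. Their basic decision problems are complete for $\Sigma_2^p$ \cite{gottlob}. Following Gottlob, Pichler, and Wei \cite{gpw}, Meier, Schmidt, Thomas, and Vollmer \cite{mstv} applied Courcelle's Theorem to obtain fixed-parameter algorithms with respect to tree width. They also exhibited simple families of hard theories, showed that these contain large subdivided cliques (``pseudo-cliques''), and asked for further parameterizations. This leaves a basic question: which graphs make non-monotonic reasoning hard, and is tree width the right measure of it?

For constraint satisfaction with bounded arity and for probabilistic inference the answer is known. There, under suitable hypotheses, large tree width causes hardness in every family of graphs \cite{grohe,marx,csh}. For monadic second-order logic, intractability is known on suitably closed classes whose tree width is not polylogarithmic \cite{kt,ganian}. At the second level of the polynomial hierarchy, research has concentrated on the worst case over all graphs of tree width $k$. Fichte, Hecher, and Schindler \cite{fhs} solve default logic in time triple exponential in the tree width of its semi-primal graph. Double exponential lower bounds hold for $\exists\forall$-formulae and related reasoning problems \cite{lm,lmm,fhp}; see \cite{fghso} for more restrictive parameters. These reductions build their own graphs. For a prescribed graph they do not say whether the cost is single or double exponential in $k$.

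In this paper we answer the question for all graphs, up to a polynomial in the exponent. The \emph{interface width} charges a node of a tree decomposition for each vertex of its bag and for each set of vertices that the bag shares with a neighbouring bag. It can lie anywhere from about $k$ to about $2^k$. Our first result is an algorithm for both logics with running time $2^{w^{O(1)}}n^{O(1)}$, where $w$ is the interface width (Theorems~\ref{thm:dl-upper} and~\ref{thm:ael-upper}).

Our main contribution is the converse. Say that a theory is placed on a graph $G$ if its subformulae and defaults are distributed over the vertices, a constant number per vertex, so that each refers only to its own or to neighbouring vertices. A clause of any length counts as one subformula. We show, without any hypothesis, that theories placed on an arbitrary graph of large interface width $w$ encode every instance of 3-colourability of size $w^{\Omega(1)}$ (Theorems~\ref{thm:dl-lower} and~\ref{thm:ael-lower}). Under a weak non-uniform exponential time hypothesis, both logics are therefore decidable in quasi-polynomial time on a class of graphs exactly if its interface width is polylogarithmic (Corollaries~\ref{cor:dl} and~\ref{cor:ael}). No closure, density, or computability condition on the class is needed. We know of no earlier classification of this kind for a $\Sigma_2^p$-complete problem. It cannot be phrased in terms of tree width: some classes of tree width $\log^{100}n$ are easy, while some of tree width $(\log\log n)^2$ are hard.

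The lower bound rests on a structure theorem (Theorem~\ref{thm:decoder}): every graph of interface width $w$ can host a memory with $w^{\Omega(1)}$ individually addressable cells. Addressing by universally quantified bits is the idea behind the known double exponential bounds. The difficulty is to realize it in a graph that we do not choose. Its connectivity may be only $O(\log w)$, and losing more than a constant factor of this ruins the result. So the grid theorem does not suffice. Geelen and Joeris \cite{gj} describe the unavoidable minors of graphs with large $k$-connected sets, and their $\theta$-tree-width is the closest relative of our parameter. Their bounds are of Ramsey type, whereas we must work with sets of size $2^{O(k)}$.

\section{Preliminaries}

\paragraph{Complexity Theory.}
Logarithms are binary, and ``large'' means greater than a suitable absolute constant. Quasi-polynomial means $2^{(\log n)^{O(1)}}$. Only Corollaries~\ref{cor:dl} and~\ref{cor:ael} use the following hypothesis.
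\begin{quote}
(H) There is $\delta>0$ such that, for all large $m$, deciding 3-colourability of $m$-vertex graphs requires circuits of size $2^{m^\delta}$.
\end{quote}

\paragraph{Tree width.}
We use tree decompositions and $\tw(G)$ as usual. An \emph{adhesion set} is the intersection of two adjacent bags. A \emph{separation} of $G=(V,E)$ is a pair $(P,Q)$ of \emph{sides} with $P\cup Q=V$ and no edge between $P\setminus Q$ and $Q\setminus P$. Its \emph{order} is $|P\cap Q|$. A set $S$ is a \emph{balanced separator} for $Z\subseteq V$ if every component of $G-S$ contains at most half of $Z$. Every tree decomposition has a bag that is a balanced separator, also for weighted vertices. The set $Z$ is \emph{$(q,k)$-unbreakable} if every separation of order at most $k$ has a side with at most $q$ vertices of $Z$.

\begin{theorem}[Cygan et al.\ \cite{cygan}]\label{thm:lean}
Given $G$ and $k\ge1$, one can compute in time $2^{O(k\log k)}|V|^{O(1)}$ a rooted tree decomposition $\DD_k$ whose adhesion sets have size at most $k$ and whose bags are $(k,k)$-unbreakable. Moreover, if a node shares the set $S\neq\emptyset$ with its parent, then the vertices outside $S$ in its subtree form a connected set with neighbourhood $S$.
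\end{theorem}

\paragraph{Models.}
Two vertex sets \emph{touch} if they intersect or are joined by an edge. A \emph{$c$-model} of a graph $H$ in $G$ assigns to each vertex of $H$ a nonempty connected \emph{branch set} in $G$, such that branch sets of adjacent vertices touch and each vertex of $G$ lies in at most $c$ branch sets. It is \emph{rooted} at $A$ if $A$ is a system of distinct representatives of the branch sets. Models compose, and their constants multiply.

Let $G\boxtimes K_c$ be the graph on $V\times\{1,\dots,c\}$ in which distinct $(u,i),(v,j)$ are adjacent if $u=v$ or $uv\in E$. We call $i$ the \emph{layer} of $(u,i)$. The $c$-models in $G$ are the projections of the $1$-models in $G\boxtimes K_c$.

\begin{theorem}[Reed and Wood \cite{rw}]\label{thm:rw}
A graph without a $2$-model of $K_n$ has tree width $O(n^5)$.
\end{theorem}

\paragraph{Default Logic.}
Formulae are built with $\neg$, with $\land$ and $\lor$ of arbitrary arity, and with any fixed finite set of further connectives. A default theory $(W,D)$ consists of a finite set $W$ of formulae and a finite set $D$ of defaults $\frac{\alpha:\beta}{\gamma}$. For a set $E$ of formulae, $\Gamma(E)$ is the least deductively closed superset of $W$ that contains $\gamma$ whenever $\frac{\alpha:\beta}{\gamma}\in D$, $\alpha\in\Gamma(E)$, and $\neg\beta\notin E$. A \emph{stable extension} is a fixed point of $\Gamma$, and $\EXT$ asks whether one exists.

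A default is \emph{generating} for $E$ if $\alpha\in E$ and $\neg\beta\notin E$. By \cite{reiter}, a stable extension is the deductive closure of $W$ and the conclusions of its generating defaults. These can be ordered so that each prerequisite follows from $W$ and the earlier conclusions. If $W$ is consistent, so is every stable extension.

\paragraph{Autoepistemic Logic.}
Here formulae may also contain the operator $L$, and $L\varphi$ is treated as an atom. Given a finite set $\Sigma$ of formulae, let $\Lambda$ contain exactly one of $L\varphi$ and $\neg L\varphi$ for each subformula $L\varphi$. It is \emph{$\Sigma$-full} if $L\varphi\in\Lambda$ holds exactly when $\Sigma\cup\Lambda\models\varphi$. Stable expansions correspond to $\Sigma$-full sets \cite{niemela}, and $\EXP$ asks whether one exists.

\paragraph{Graphs of Theories.}
The \emph{graph} of a theory of either kind has the subformulae and defaults as vertices. Each is adjacent to its immediate constituents. This is the representation of \cite{mstv}, apart from some pendant vertices and the unbounded arity of $\land$ and $\lor$. A theory is \emph{$c$-placed} on $G$ if its graph is a subgraph of $G\boxtimes K_c$.

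For a class $\mathcal C$ of graphs, an instance of $\EXT(\mathcal C,c)$ or $\EXP(\mathcal C,c)$ consists of a graph promised to be in $\mathcal C$ and a theory $c$-placed on it. A CNF is regarded as a set of clauses. A $c$-model of a CNF means a $c$-model of its variable--clause incidence graph.

\section{Interface Width and Encodings}

\begin{definition}
A \emph{face} of a node of a tree decomposition is a subset of its bag that has at most one element or is contained in an adjacent bag. The \emph{interface width} $\iw(G)$ is the least $w$ such that $G$ has a tree decomposition with at most $w$ faces at every node.
\end{definition}

Clearly $\tw(G)<\iw(G)\le2^{\tw(G)+1}$. Interface width does not increase on subgraphs, and it is attained on some component. Also $\iw(G\boxtimes K_c)\le\iw(G)^c$: after replacing each bag $B$ by $B\times\{1,\dots,c\}$, each layer of a face is an old face.

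\begin{lemma}\label{lem:centre}
Let $w=\iw(G)<2^{k+1}$ and let $Z$ be $(k,k)$-unbreakable with $|Z|>3k$. There are a set $B^*$ of at most $w$ vertices and at most $w$ sets $V_S$ with $|V_S\cap Z|\le k$, such that every component of $G-B^*$ lies, together with its neighbours, in some $V_S$. In particular $|Z|\le(k+1)w$.
\end{lemma}
\begin{proof}
An optimal decomposition has adhesion sets of size at most $k$. Direct each tree edge away from the side with at most $k$ vertices of $Z$, and let $B^*$ be the bag of a sink. For each adhesion set $S$ at the sink, let $V_S$ be the union of the branches attached along $S$. Add these branches one at a time. If the union so far has at most $k$ vertices of $Z$, the next one has at most $2k$. Its complement then has more than $k$, so by unbreakability it again has at most $k$.\qed
\end{proof}

\begin{example}\label{ex}
A pseudo-clique of size $k$, that is, a subdivision of $K_k$, has tree width $k-1$ and interface width $O(k^2)$. To see the latter, put the main nodes in one bag and attach each path along its two ends. In contrast, the grid with $k+1$ rows and $(k+1)2^k$ columns has tree width $k+1$ and interface width at least $2^k$. Indeed, a separator of size $k$ misses one row and all but $k$ columns. So the top row is $(k,k)$-unbreakable, and Lemma~\ref{lem:centre} applies.
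\end{example}

\begin{lemma}\label{lem:decomp}
Given $G$ with $\iw(G)=w$, one can compute in time $2^{w^{O(1)}}|V|^{O(1)}$ a tree decomposition with adhesion sets of size at most $\log w$ in which all bag sizes and node degrees are $w^{O(1)}$.
\end{lemma}
\begin{proof}
Let $k=\lfloor\log w\rfloor$ and consider a node of $\DD_k$ with bag $Z$. If $|Z|\le3k$, it has at most $w^3$ faces. Otherwise apply Lemma~\ref{lem:centre}. The nonempty adhesion sets towards the children are the neighbourhoods of disjoint connected sets. At most $w$ of these sets meet $B^*$, and each other one has its neighbourhood in some $V_S\cap Z$. So there are at most $1+(k+1)w+(2w+1)2^k$ faces. In both cases this is at most $5w^3\le40\cdot8^k$.

We try $k=1,2,\dots$ until $\DD_k$ has at most $40\cdot8^k$ faces at every node. Then we attach all children of a node that have the same adhesion set $S$ through one binary tree of new bags equal to $S$.\qed
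\end{proof}

Both algorithms use the following encoding. A truth assignment to the atoms of a theory gives every vertex $v$ of its graph a \emph{label}. The label of a conjunction or disjunction is its truth value. The label of any other formula consists of its own value and those of its arguments. The label of a default consists of the values of its three parts. We call the resulting labelling $\nu$ a \emph{valuation}.

A \emph{ranking} gives a number $\rho(v,a)\in[0,1]$ to every vertex $v$ and possible label $a$. With $\max\emptyset=0$ and $\min\emptyset=1$, put
\[
\lambda(v,a)=\max_{\nu:\,\nu(v)=a}\ \min_u\ \rho(u,\nu(u)).
\]
A \emph{condition at $v$} is a Boolean combination of comparisons among $0$, $1$, and the numbers $\rho(v,a)$ and $\lambda(v,a)$.

\begin{lemma}\label{lem:rank}
Given a theory of size $n$ whose graph has interface width $w$, and a condition of constant size at every vertex, one can decide in time $2^{w^{O(1)}}n^{O(1)}$ whether some ranking meets all conditions.
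\end{lemma}
\begin{proof}
Root the decomposition of Lemma~\ref{lem:decomp}, and assign each vertex and each edge to one node containing it. Being a valuation is a constraint on single vertices and edges, except that a true disjunction needs a true argument and a false conjunction needs a false one. For each such formula in an adhesion set, we add a flag saying whether a witnessing edge is assigned below. The requirement is checked at the topmost node containing the formula.

A \emph{state} of a tree edge consists of the labels and flags of its adhesion set, so there are $w^{O(1)}$ states. A \emph{configuration} of a node is a locally correct choice of labels for its bag and of flags for its tree edges. There are $2^{w^{O(1)}}$ of these. Valuations correspond to choices of configurations that agree on all states.

For adjacent nodes $t,s$ and a state $\sigma$, introduce an unknown $m_{t\to s}(\sigma)$ with
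\[
m_{t\to s}(\sigma)=\max_{\kappa}\ \min\Big(\min_{u\text{ assigned to }t}\rho(u,\kappa(u)),\ \min_{s'\ne s}m_{s'\to t}(\kappa_{s'})\Big).
\]
Here $\kappa$ ranges over the configurations of $t$ that induce $\sigma$, $s'$ ranges over the other neighbours of $t$, and $\kappa_{s'}$ is the state induced on $ts'$. If $v$ is assigned to $t$, then $\lambda(v,a)$ is given by the same expression, using all neighbours and the configurations with $\kappa(v)=a$. By induction on the subtrees, these equations have a unique solution for each $\rho$, and it has the correct values $\lambda$.

Thus each node imposes a constraint on $w^{O(1)}$ unknowns. The constraint depends only on the weak order of these unknowns together with $0$ and $1$. Each unknown belongs to one node or to two adjacent nodes. A solution exists if and only if the nodes can choose admissible weak orders that agree on the shared unknowns and on $0,1$. Indeed, as $[0,1]$ is dense, such orders can be realized from the root downwards. Each node has $2^{w^{O(1)}}$ weak orders, so dynamic programming finishes the proof.\qed
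\end{proof}

The lower bounds use a second encoding.

\begin{definition}
A \emph{decoder} of order $\ell$ is a CNF with address variables $x=(x_1,\dots,x_\ell)$, output variables $s_\alpha$ for $\alpha\in\{0,1\}^\ell$, and auxiliary variables, such that an assignment to the addresses and outputs extends to a satisfying assignment if and only if $s_x$ is true.
\end{definition}

The simplest decoder has one clause $(x=\alpha)\to s_\alpha$ for each $\alpha$. The following structure theorem is proved in Section~\ref{sect:dec}.

\begin{theorem}\label{thm:decoder}
There are constants $c$ and $K$ such that, for all $\ell\ge1$, every graph with interface width greater than $2^{K\ell}$ contains a $c$-model of a decoder of order $\ell$.
\end{theorem}

\begin{lemma}\label{lem:colour}
There are constants $c$ and $\varepsilon>0$ with the following property. Let $G$ have large interface width $w$. For every graph $H$ with at most $w^\varepsilon$ vertices there is a CNF $F_H$, $c$-placed on $G$, with a set $Y$ of variables and a further variable $g$, such that
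\begin{enumerate}
\item $F_H$ has a satisfying assignment in which all of $Y$ is true, and
\item $H$ is 3-colourable if and only if there is an assignment $\eta$ to $Y$ for which $F_H\land\eta$ is satisfiable and entails $\neg g$.
\end{enumerate}
For fixed $G$, all $F_H$ arise from one CNF by deleting one clause per non-edge.
\end{lemma}
\begin{proof}
We may assume that $G$ is connected. For $\varepsilon=1/(4K)$, Theorem~\ref{thm:decoder} gives a model of a decoder of order $2\ell$ with $2^\ell\ge w^\varepsilon$. Pad $H$ to the vertex set $\{0,1\}^\ell$ and read addresses as pairs $\alpha=(\alpha_1,\alpha_2)$ of vertices.

Let $Y$ contain a variable $y_{\alpha,p}$ for each address $\alpha$ and each pair $p\in\{1,2,3\}^2$ of colours. The \emph{choice clauses} are $\bigvee_py_{\alpha,p}$ for all $\alpha$, $\bigvee_{p_1=p_2}y_{\alpha,p}$ if $\alpha_1=\alpha_2$, and $\bigvee_{p_1\ne p_2}y_{\alpha,p}$ if $\alpha_1<\alpha_2$ are adjacent in $H$.

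A \emph{test} $\tau$ consists of $d\in\{1,2\}$ and two colours $a<a'$. For each of the six tests take two fresh copies of the decoder, with outputs $s$ and $s'$, and identify the $d$th halves of their address variables. Add for all $\alpha$ the clauses
\[
\neg g_\tau\lor\neg s_\alpha\lor\bigvee_{p_d=a}y_{\alpha,p}
\qquad\text{and}\qquad
\neg g_\tau\lor\neg s'_\alpha\lor\bigvee_{p_d=a'}y_{\alpha,p}.
\]
Finally add $\neg g\lor\bigvee_\tau g_\tau$.

Setting $g$ and all $g_\tau$ false shows that $\eta$ extends to a satisfying assignment exactly if it satisfies the choice clauses. This gives (1). Such an $\eta$ extends with $g$ true exactly if it has a \emph{conflict}, that is, true variables $y_{\alpha,p},y_{\alpha',p'}$ with $\alpha_d=\alpha'_d$ and $p_d\ne p'_d$ for some $d$. Without conflicts, each vertex has a unique first and a unique second colour. By the choice clauses these coincide and form a proper colouring. Conversely, a proper colouring gives a conflict-free $\eta$. This gives (2).

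The CNF has an $O(1)$-model. Each new variable or clause indexed by $\alpha$ gets the branch set of $s_\alpha$, while $g$, the $g_\tau$, and the last clause get $V(G)$.

To obtain a placed CNF, fix a rooted spanning tree in each branch set. Replace each variable by one copy per vertex of its tree, keeping the original at the root. At each other vertex put two clauses equating its copy with that of its parent. For a clause $C$, assign each literal to a vertex of the tree of $C$ that has a copy of the variable on or next to it. At each vertex $v$ of this tree put the disjunction of the literals assigned to $v$, of new variables $t_{C,u}$ for the children $u$ of $v$, and, unless $v$ is the root, of $\neg t_{C,v}$. Put $t_{C,v}$ on $v$, and each negated variable with its variable.

The result is $O(1)$-placed, and its satisfying assignments project exactly onto the old ones. Deleting $C$ has the same effect as deleting the clause at its root. So we perform this step for the complete graph and delete root clauses afterwards.\qed
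\end{proof}

\section{Default Logic}

\begin{theorem}\label{thm:dl-upper}
For default theories of size $n$ whose graph has interface width $w$, $\EXT$ is solvable in time $2^{w^{O(1)}}n^{O(1)}$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:rank}. Labels that make a member of $W$ false must have rank $0$. For each default $d=\frac{\alpha:\beta}{\gamma}$, the labels of $d$ that make $\gamma$ false must have a common rank $\rho_d>0$. All other ranks must be $1$.

For $x\in(0,1]$ let $T_x$ consist of $W$ and the conclusions of the defaults with $\rho_d<x$. A valuation $\nu$ satisfies $T_x$ exactly if $\min_u\rho(u,\nu(u))\ge x$. Let $a_d$ be the maximum of $\lambda(d,\cdot)$ over the labels with $\alpha$ false, and $b_d$ the maximum over those with $\beta$ true. Then $T_x\models\alpha$ if and only if $a_d<x$, and $T_1\not\models\neg\beta$ if and only if $b_d=1$. We require
\[
\rho_d<1\ \to\ (a_d<\rho_d\land b_d=1),\qquad
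\rho_d=1\ \to\ (a_d=1\lor b_d<1).
\]
Given such a ranking, let $E=\Th(T_1)$. The second condition gives $\Gamma(E)\subseteq E$. The first gives $E\subseteq\Gamma(E)$, by induction along the ranks. Conversely, given a stable extension, give its generating defaults increasing ranks in $(0,1)$ in the order of their application, and give all other defaults rank $1$.\qed
\end{proof}

\begin{theorem}\label{thm:dl-lower}
There are constants $c_0$ and $\varepsilon>0$ such that, for every graph $G$ of large interface width $w$, 3-colourability of graphs with $\lfloor w^\varepsilon\rfloor$ vertices reduces to $\EXT$ for theories $c_0$-placed on $G$. The reduction is computed by a circuit of size $|V(G)|^{O(1)}$.
\end{theorem}
\begin{proof}
Let $W=F_H$ be as in Lemma~\ref{lem:colour}, and let $D$ consist of
\[
\frac{y\lor\neg y:y}{y},\qquad\frac{y\lor\neg y:\neg y}{\neg y}\quad(y\in Y),
\qquad\text{and}\qquad\frac{g\lor\neg g:g}{\neg g}.
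\]
Place each default and its parts with its variable. Any stable extension $E$ is consistent, because $W$ is. It contains $\neg g$, since otherwise the last default would add $\neg g$. Hence the last default is not generating. Also $E$ contains exactly one of $y,\neg y$ for each $y\in Y$, which defines an assignment $\eta$. So $E=\Th(F_H\land\eta)$, and $H$ is 3-colourable. Conversely, if $F_H\land\eta$ is satisfiable and entails $\neg g$, then its deductive closure is a stable extension. The circuit has the theory for the complete graph built in and only deletes clauses.\qed
\end{proof}

\begin{corollary}\label{cor:dl}
Assume (H). Let $\mathcal C$ be any class of graphs and fix $c\ge c_0$. Then $\EXT(\mathcal C,c)$ is solvable in quasi-polynomial time if and only if the $n$-vertex graphs in $\mathcal C$ have interface width $(\log n)^{O(1)}$.
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:dl-upper} and $\iw(G\boxtimes K_c)\le\iw(G)^c$. For necessity, let $G\in\mathcal C$ have $n$ vertices and large interface width $w$. A quasi-polynomial algorithm and Theorem~\ref{thm:dl-lower} give a circuit of size $2^{(\log n)^{O(1)}}$ for 3-colourability on $m=\lfloor w^\varepsilon\rfloor$ vertices. By (H), $m^\delta\le(\log n)^{O(1)}$.\qed
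\end{proof}

For instance, pad the graphs of Example~\ref{ex} to $n$ vertices with a pendant path. Pseudo-cliques with $k\approx\log^{100}n$ then fall on the easy side, and grids with $k\approx(\log\log n)^2$ on the hard side.

\section{Autoepistemic Logic}

\begin{theorem}\label{thm:ael-upper}
For sets $\Sigma$ of size $n$ whose graph has interface width $w$, $\EXP$ is solvable in time $2^{w^{O(1)}}n^{O(1)}$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:rank} with ranks in $\{0,1\}$. At each vertex $L\varphi$, the labels with one chosen truth value of $L\varphi$ have rank $1$ and the others have rank $0$. The chosen value must be true if $L\varphi\in\Sigma$. These choices define $\Lambda$. At all other vertices, a label has rank $0$ exactly if it makes a member of $\Sigma$ false at that vertex.

Then $\Sigma\cup\Lambda\models\varphi$ holds exactly if $\lambda(L\varphi,a)=0$ for all labels $a$ with $\varphi$ false. So fullness is a condition at each vertex $L\varphi$. No full set is lost by the restriction on $L\varphi\in\Sigma$: if $\neg L\varphi\in\Lambda$ there, then $\Sigma\cup\Lambda$ is inconsistent and entails $\varphi$.\qed
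\end{proof}

\begin{theorem}\label{thm:ael-lower}
After increasing $c_0$ if necessary, Theorem~\ref{thm:dl-lower} holds for $\EXP$ in place of $\EXT$.
\end{theorem}
\begin{proof}
Let $\Sigma=F_H\cup\{\neg y\lor Ly,\ y\lor\neg Ly\mid y\in Y\}\cup\{L\neg g\}$, and place the new subformulae with their variables. Let $\Lambda$ be $\Sigma$-full. If $\Sigma\cup\Lambda$ were inconsistent, then $\Lambda$ would contain only positive literals. But for this $\Lambda$ it is consistent by Lemma~\ref{lem:colour}(1). So $\Sigma\cup\Lambda$ is consistent and $L\neg g\in\Lambda$.

Define $\eta$ by making $y$ true if $Ly\in\Lambda$. On the ordinary variables, $\Sigma\cup\Lambda$ is equivalent to $F_H\land\eta$. This formula is therefore satisfiable and, by fullness, entails $\neg g$. Conversely, any such $\eta$ defines a $\Sigma$-full set containing $L\neg g$.\qed
\end{proof}

The proof of Corollary~\ref{cor:dl} now gives its analogue.

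\begin{corollary}\label{cor:ael}
Assume (H). For any class $\mathcal C$ and fixed $c\ge c_0$, $\EXP(\mathcal C,c)$ is solvable in quasi-polynomial time if and only if $\mathcal C$ has polylogarithmic interface width.
\end{corollary}

\section{Decoders}\label{sect:dec}

It remains to prove Theorem~\ref{thm:decoder}. If the interface width is large, then $\DD_k$ has a node with many distinct adhesion sets or with a large bag. The first case gives what we call a hub system. In the second case we find large tree width, a hub system, or many disjoint and well-linked clique models. Each of these yields a decoder.

\paragraph{Solid Sets.}
Let $k\ge1$ and $N\ge4$. A nonempty set $Z$ is \emph{$(k,N)$-solid} in $G$ if it is $(q,k)$-unbreakable for $q=|Z|/N$. A vertex set is \emph{heavy} if it contains more than $q$ vertices of $Z$, and \emph{light} otherwise. Every separation of order at most $k$ has exactly one light side. The separations $(A,V)$ with $|A|\le k$ show that $q\ge k$.

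A set $A$ of at most $k$ vertices is \emph{free} if it is not contained in the light side of a separation of order less than $|A|$. The next lemma collects standard facts about tangles \cite{gm10}.

\begin{lemma}\label{lem:free}
\begin{enumerate}
\item Subsets of free sets are free. Any two free sets of size $s$ are joined by $s$ disjoint paths.
\item If $A$ is free and $|A|<k$, then some separation of order at most $|A|$ has a light side containing $A$ and every $v$ for which $A\cup\{v\}$ is not free.
\item If $|S|\le k$, then the union of the light components of $G-S$ is light.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If a separation shows that $A'\subseteq A$ is not free, add $A\setminus A'$ to both sides. The second statement is Menger's theorem.

(2) Let $(P,Q)$ and $(P',Q')$ have order at most $|A|$ and light sides $P,P'\supseteq A$. As $A$ is free, $(P\cap P',Q\cup Q')$ has order at least $|A|$. By submodularity $(P\cup P',Q\cap Q')$ has order at most $|A|$. Its second side is heavy since $|Z|-2q>q$. So there is a largest such light side, and it contains all the vertices in question.

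(3) Add the light components one at a time. A union $U$ of components with at most $2q$ vertices of $Z$ is light, because the second side of $(U\cup S,V\setminus U)$ is heavy.\qed
\end{proof}

\paragraph{Hub Systems.}
Put $\omega(h,k)=(h2^k)^{40}$ for $h\ge2$. An \emph{$(h,k)$-hub system} consists of a set $X$ of at most $h$ \emph{hubs} and a family of disjoint connected subsets of $V\setminus X$, the \emph{cells}. Each cell has a weight in $[0,1]$ and a \emph{type}, which is a set of at most $k$ of its neighbours in $X$. The total weight must be at least $\omega(h,k)$. For each $S$ with $|S|<k$, the cells of type $S$ must have total weight at most $1$.

\begin{lemma}\label{lem:hub}
If $k$ is large and $G$ has an $(h,k)$-hub system, then $G$ contains
\begin{enumerate}
\item a $2$-model of $K_k$ in which each branch set contains cells of total weight greater than $1$, and
\item an $O(1)$-model of a decoder of order $k$.
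\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:hub}.

\begin{lemma}\label{lem:split}
Let $k,M,b\ge1$ be integers with $8\mid k$, and let $N'\ge4$. Put $h=8Mb+k$ and $p=2\omega(h,k)$. If $Z$ is $(k,N)$-solid in $G$ and $N\ge8p^2N'$, then one of the following holds.
\begin{enumerate}
\item[(a)] Some $Z'\subseteq Z$ with $|Z'|\ge2q$ has no balanced separator of size at most $b$.
\item[(b)] There is an $(h,k/2)$-hub system in which every family of cells of total weight greater than $1$ has a heavy union.
\item[(c)] There are disjoint, connected, heavy sets $U_1,\dots,U_M$ such that $Z\cap U_i$ is $(k/8,N')$-solid in $G[U_i]$. Each $U_i$ contains a set $Y_i$ of $k/8$ vertices that is free both in $G$ and in $G[U_i]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that (a) fails, and start with $X=\emptyset$. While a component $C$ of $G-X$ has more than $a=|Z|/(4M)\ge2q$ vertices of $Z$, take a balanced separator of size at most $b$ for $Z\cap C$ and add its part in $C$ to $X$. The processed components with $2^ja<|Z\cap C|\le2^{j+1}a$ are disjoint. So there are at most $\sum_{j\ge0}4M2^{-j}=8M$ steps, and $|X|\le8Mb\le|Z|/4$.

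Put $\theta=|Z|/(8pN')\ge pq$. We cover $V\setminus X$ by \emph{parts} $P$ with \emph{boundaries} $\partial P\subseteq P$, starting with one part with empty boundary. Suppose that $G[P]$ has a separation $(P_1,P_2)$ of order at most $k/8$ with more than $\theta$ vertices of $Z$ in each side. Then we replace $P$ by $P_1$ and $P_2$, with $\partial P_i=(\partial P\cap P_i)\cup(P_1\cap P_2)$. Each step adds at most $k/4$ to the total size of the boundaries. The \emph{interiors} $P\setminus\partial P$ remain disjoint, and each has all its outside neighbours in $X\cup\partial P$. We stop when there are $p$ parts or no step is possible.

\emph{Case 1: there are $p$ parts.} At least $p/2$ of them have $|\partial P|\le k/2$. Suppose that the interior of each of these has a heavy component $C$. As $V\setminus C$ is heavy too, $C$ has more than $k$ neighbours, at least $k/2$ of them in $X$. These components, with weight $1$ and any $k/2$ neighbours in $X$ as type, give (b).

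Otherwise the interior of some such part $P$ has only light components. Take these as cells and $X\cup\partial P$ as hubs. A cell $C$ gets weight $|Z\cap C|/q$. Its type is its neighbourhood, cut down to size $k/2$ if necessary. The total weight is at least $(\theta-k/2)/q\ge p/2$, and the condition on small types is Lemma~\ref{lem:free}(3). Again (b) holds.

\emph{Case 2: there are fewer than $p$ parts.} Then each $Z\cap P$ is $(\theta,k/8)$-unbreakable in $G[P]$. The parts with $|Z\cap P|<2N'\theta$ cover at most $|Z|/4$ vertices of $Z$. By Lemma~\ref{lem:free}(3), applied in $G[P]$ with threshold $\theta$ and $S=\emptyset$, each other part has a component $U$ containing all but $\theta$ vertices of $Z\cap P$. So $|Z\cap U|\ge N'\theta$, and $Z\cap U$ is $(k/8,N')$-solid in $G[U]$.

These sets $U$ cover at least $|Z|-|X|-|Z|/4-p\theta\ge|Z|/4$ vertices of $Z$. Hence they occur in at least $M$ components of $G-X$, and we choose the $U_i$ in distinct components. Finally build $Y_i$ greedily. By Lemma~\ref{lem:free}(2), each step excludes at most $q+|Z\cap U_i|/N'<|Z\cap U_i|$ vertices of $Z\cap U_i$.\qed
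\end{proof}

\paragraph{Cliques.}
The next lemma finds a clique model whose order is linear in the connectivity. It is proved in Appendix~\ref{app:clique}.

\begin{lemma}\label{lem:clique}
There are integers $c$ and $C$ such that the following holds for every power of two $r$ and $k=Cr$. If $G$ has a $(k,2^{200k})$-solid set, then it has a $c$-model of $K_r$ rooted at a free set.
\end{lemma}

\paragraph{Broadcasting the Address.}
Next we have to send $\Omega(r)$ address bits to $2^{\Omega(r)}$ clique models across separators of size $r$. One tree per bit will not do, since packing Steiner trees under vertex capacities can lose a factor logarithmic in the number of terminals \cite{cs}. Network coding is known to avoid such losses \cite{cgk}, but we need a scheme with a constant number of bits per vertex. It rests on the following lemma. For ordinary graphs, the argument is essentially the sampling lemma of Karger, Klein, and Tarjan \cite{kkt}.

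\begin{lemma}\label{lem:pair}
Consider a hypergraph on $n\ge2$ vertices, with parallel edges allowed, in which every vertex lies in at least $r$ edges of size at least $2$. In each of two rounds, open each edge independently with probability $p$. Then there are two distinct vertices for which the probability of not being connected by open edges is at most $2/(pr)+2e^{-pr/2}$.
\end{lemma}
\begin{proof}
Discard edges of size less than $2$. Let $z_v\ge2$ be a median of the sizes of the edges at $v$. Let $a_e$ be the number of $v\in e$ with $z_v\ge|e|$, so that $\sum_ea_e\ge rn/2$. In each edge $e$ choose distinct $u_e,v_e$ with $z_{u_e},z_{v_e}\ge a_e$. If $a_e\ge2$, take two of the counted vertices, and otherwise any two.

Call $v$ \emph{good} if its component after the first round has at least $z_v$ vertices. This fails with probability at most $e^{-pr/2}$. Give each component the largest $z_v$ of a good vertex in it as its value, or $0$ if there is none. Let $\Phi$ be the sum of these values. After the first round, $\Phi\le n$.

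Run the second round edge by edge. Then $\Phi$ never increases. It drops by at least $a_e$ if $e$ is opened while $u_e,v_e$ are good and not yet connected. Let $\pi_e$ be the probability that $u_e,v_e$ are good and still not connected at the end. The coin of $e$ is independent of the past, so $p\sum_ea_e\pi_e\le n$. Hence some $\pi_e$ is at most $2/(pr)$.\qed
\end{proof}

\begin{lemma}\label{lem:broadcast}
Let $r$ be a large power of two and $1\le\ell\le r/2$. Suppose that $G$ contains $2^\ell$ mutually disjoint $c$-models of $K_r$, rooted at sets $Y_\alpha$ for $\alpha\in\{0,1\}^\ell$, and that any two $Y_\alpha$ are joined by $r$ disjoint paths. Then $G$ contains an $O(c)$-model of a decoder of order $\ell$.
\end{lemma}
\begin{proof}
Add a terminal $\alpha$ adjacent to $Y_\alpha$ for each $\alpha$. Any two terminals are joined by $r$ paths that share no edge and no non-terminal. By the reduction lemma of Hind and Oellermann \cite{ho,cs}, any edge between two non-terminals can be either deleted or contracted so that this remains true. Doing so exhaustively partitions $V(G)$ into connected sets $V_e$. In the hypergraph on the terminals with edges $e=\{\alpha\mid V_e\cap Y_\alpha\ne\emptyset\}$, every cut is crossed by at least $r$ edges.

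By Gallager \cite{gallager}, there are constants $d$ and $\delta_0>0$ and a binary linear code of length $r$ and distance at least $\delta_0r$ that is defined by at most $r/2$ parity checks of size at most $d$. Fix a constant integer $b$ with $\varphi:=4/b+2e^{-b/4}\le4^{-1/\delta_0}$. Put $p=1-(1-1/r)^b\ge b/(2r)$.

Identify the two vertices given by Lemma~\ref{lem:pair}, and repeat until one vertex is left. Identification preserves the bound on cuts, so the lemma keeps applying. This fixes a sequence of $2^\ell-1$ merges.

Now let each edge draw $2b$ coordinates of the code, independently and uniformly. Say that coordinate $j$ \emph{fails} for a merge if, in the hypergraph just before that merge, the edges that drew $j$ do not connect the two merged vertices. This has probability at most $\varphi$. The indicator variables of the draws are negatively associated \cite{dr}, and failures of distinct coordinates are decreasing functions of disjoint sets of them. So all coordinates in a set $J$ fail for a given merge with probability at most $\varphi^{|J|}$. Since $2^\ell2^r\varphi^{\delta_0r}<1$, we can fix draws for which fewer than $\delta_0r$ coordinates fail for each merge.

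The decoder has a word $z_\alpha$ of $r$ variables for each terminal, and $O(r)$ clauses stating that $z_\alpha$ is a codeword. For each edge $e$ and each coordinate $j$ drawn by $e$, it has a variable $z_{e,j}$ and clauses for $z_{e,j}\leftrightarrow z_{\alpha,j}$ for all $\alpha\in e$. These clauses force all $z_\alpha$ to be equal. Indeed, if two merged classes each carry one codeword, then these agree on all coordinates that do not fail, and so they coincide. Conversely, any common codeword extends to a satisfying assignment.

The code has dimension at least $\ell$, so it projects onto $\{0,1\}^\ell$ on some set $I$ of $\ell$ coordinates. Add the clause $(z_\alpha|_I=\alpha)\to s_\alpha$ for each $\alpha$, and take one of the words $z_\alpha|_I$ as the address. This is a decoder.

Give $z_{e,j}$ the branch set $V_e$. The clauses linking it to $z_{\alpha,j}$ get a branch set of the $\alpha$th clique whose root lies in $V_e$. Distribute the other $O(r)$ variables and clauses of terminal $\alpha$ evenly over the $r$ branch sets of its clique. These touch each other, so we have an $O(c)$-model.\qed
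\end{proof}

\begin{proof}[of Theorem~\ref{thm:decoder}]
Fixing address bits by unit clauses lowers the order of a decoder, so we may assume that $\ell$ is large. Let $r$ be the power of two with $2\ell\le r<4\ell$. Put $k=8Cr$, $M=2^\ell$, $b=2^{6\ell}$, and $N'=2^{25k}$. Let $N=8p^2N'$ as in Lemma~\ref{lem:split}, so that $N=2^{O(\ell)}$.

Suppose that a bag of $\DD_k$ has at least $kN$ vertices. Then it is $(k,N)$-solid, and Lemma~\ref{lem:split} applies. In case (a) we have $\tw(G)\ge b$. Theorem~\ref{thm:rw} gives a $2$-model of a clique on $3\cdot2^\ell$ vertices, and hence of the simplest decoder. In case (b) we use Lemma~\ref{lem:hub}. In case (c), Lemma~\ref{lem:clique} gives a $c$-model of $K_r$ in each $G[U_i]$, rooted at a set that is free in $G[U_i]$. Link its roots inside $U_i$ to $r$ vertices of $Y_i$, and add these paths to the branch sets. The new roots are free in $G$, so Lemma~\ref{lem:broadcast} applies.

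Otherwise all bags have fewer than $h'=kN$ vertices. Suppose that some node has at least $\omega(h',k)$ distinct nonempty adhesion sets towards its children. By Theorem~\ref{thm:lean} they are the neighbourhoods of disjoint connected sets outside its bag. With weight $1$ each, these form an $(h',k)$-hub system, and Lemma~\ref{lem:hub} applies. If there is no such node, then $\iw(G)\le h'+2^k(\omega(h',k)+1)=2^{O(\ell)}$, which is excluded for large $K$.\qed
\end{proof}

\section{Conclusion}

Interface width bounds the cost of default and autoepistemic reasoning from above, and every graph admits hard instances of a size polynomially related to its interface width. Under (H) this determines the classes of graphs on which the two logics are decidable in quasi-polynomial time. Pseudo-cliques turn out to be among the easiest graphs of their tree width, and long narrow grids among the hardest.

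We have not characterized polynomial time. That would require matching the exponents in the upper and lower bounds, which we made no attempt to optimize. Our lower bounds also use long clauses at vertices of high degree, and we leave open the classification for connectives of bounded arity. Finally, it would be interesting to find the corresponding parameters for the higher levels of the polynomial hierarchy.

\appendix

\section{Decoders from Hub Systems}\label{app:hub}

We first prove two auxiliary lemmas. The first is related to the arguments used to count cliques in graphs with an excluded subdivision \cite{lo}.

\begin{lemma}\label{lem:cds}
Let $k$ be large. Let $\Gamma$ be a graph on at most $h$ vertices whose cliques have weights in $[0,1]$, and write $\mu(Y)$ for the total weight of the cliques contained in $Y$. If $\mu(V(\Gamma))\ge h^{11}2^{31k}$, then there is a set $Y$ with $\mu(Y)\ge h2^{30k}$ such that $\Gamma[Y]$ has $k$ disjoint connected dominating sets.
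\end{lemma}
\begin{proof}
We use that $|Y|\ge\log\mu(Y)$, and that $\mu(Y)\le\mu(P)+\mu(Q)$ for every separation $(P,Q)$ of $\Gamma[Y]$. We also use that a dominating set of a connected graph extends to a connected one at most three times as large.

Choose $Y_1\ne\emptyset$ maximizing $\mu(Y_1)/|Y_1|^{10}$. Then $\mu(Y_1)\ge h2^{31k}$. Put $s=|Y_1|$.

\emph{Case 1: $s\ge k^{4/3}$.} Let $(P,Q)$ be a separation of $\Gamma[Y_1]$ of order $o\le s/10$ with $1\le a=|P\setminus Q|\le|Q\setminus P|$. Maximality gives $s^{10}\le(a+o)^{10}+(s-a)^{10}$, so $(a+o)^{10}\ge as^9$. Since $a+o\le0.55s$, this forces $o>a$, and then $(2o)^{10}\ge s^9$. Hence $\Gamma[Y_1]$ has connectivity at least $\kappa=s^{0.9}/10$.

As long as fewer than $\kappa/2$ vertices have been used, the unused ones induce a connected graph, and every vertex has at least $\kappa/2$ unused neighbours. Then $O(s^{0.1}\log s)$ random unused vertices dominate $Y_1$ with positive probability. Connecting them and repeating gives $\Omega(s^{0.8}/\log s)\ge k$ disjoint connected dominating sets.

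\emph{Case 2: $s<k^{4/3}$.} Choose a nonempty $Y\subseteq Y_1$ maximizing $\mu(Y)/2^{|Y|^{2/3}}$. Then $\mu(Y)\ge2^{-k}\mu(Y_1)\ge h2^{30k}$, and $y=|Y|\ge30k$. Let $v$ have $\Delta\ge1$ non-neighbours in $Y$. Consider the separation whose sides are $Y\setminus\{v\}$ and the closed neighbourhood of $v$. With $\gamma=\frac23y^{-1/3}$, maximality and concavity give $1\le2^{-\gamma}+2^{-\gamma\Delta}$. So $\Delta=O(y^{1/3}\log y)\le\sqrt y/2$.

As long as at most $y/2$ vertices have been used, the unused ones induce a connected graph. Three random unused vertices fail to dominate $Y$ with probability at most $y\cdot y^{-3/2}<1$. So we find $y/18\ge k$ disjoint connected dominating sets of size at most $9$.\qed
\end{proof}

\begin{lemma}\label{lem:address}
Let $\mathcal F$ be a family of at least $2^{30k}$ sets of size at most $k$. One can give each element $v$ a partial assignment $\pi_v$ to $k$ bits such that every $\alpha\in\{0,1\}^k$ equals $\bigcup_{v\in S_\alpha}\pi_v$ for some $S_\alpha\in\mathcal F$.
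\end{lemma}
\begin{proof}
Keep the sets of the most frequent size $a$. Partition the elements randomly into $X_1,\dots,X_a$, and keep the sets that meet every class. Each survives with probability $a!/a^a\ge e^{-k}$. So we may assume $\mathcal F\subseteq X_1\times\dots\times X_a$ and $|\mathcal F|\ge2^{27k}$.

We claim that there are integers $w_i\ge0$ with $|\mathcal F|\le\prod_i4^{w_i+1}$, and a nonempty subfamily in which every prefix of length $i-1$ has at least $2^{w_i}$ extensions to length $i$. Group the prefixes of length $a-1$ by the integer part $w$ of the logarithm of their number of extensions. Some group accounts for at least $2^{-w-1}|\mathcal F|$ tuples, and so contains at least $4^{-w-1}|\mathcal F|$ prefixes. Put $w_a=w$ and apply induction to this group. This proves the claim, and $m=\sum_iw_i\ge12k$ follows.

Choose random maps $f_i\colon X_i\to\{0,1\}^{w_i}$, and apply them coordinatewise to map $\mathcal F$ to $\{0,1\}^m$. Fix a target word. If a prefix in the subfamily matches its first $i-1$ blocks, then some extension matches the next block with probability at least $1-1/e>1/2$. So for some choice of maps the image has at least $2^{m-a}\ge2^{m/2}>\sum_{j<k}\binom mj$ elements. By the Sauer--Shelah lemma \cite{sauer}, it projects onto $\{0,1\}^k$ on some $k$ coordinates. For $v\in X_i$, let $\pi_v$ be the restriction of $f_i(v)$ to those of these coordinates that lie in block $i$.\qed
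\end{proof}

\begin{proof}[of Lemma~\ref{lem:hub}]
Suppose first that the cells of some type $S$ weigh more than $2^{k+1}$. Then $|S|=k$. For (1), combine each hub in $S$ with its own group of these cells, of weight in $(1,2]$. For (2), use the simplest decoder. Put the address variables on $S$, and each output with its clause on a cell of its own.

Now let every type weigh at most $2^{k+1}$. Take a maximal matching between cells and pairs of hubs contained in their types. The matched pairs form a graph $\Gamma$ on $X$. It has a $1$-model in $G$, obtained by adding each matched cell to one of its two hubs. By maximality, the types of the unmatched cells are cliques of $\Gamma$. Only these cells are used from now on, which loses weight at most $h^2$.

Give each clique the weight of the cells of that type, divided by $2^{k+1}$. Lemma~\ref{lem:cds} gives a set $Y$ and disjoint connected dominating sets $D_1,\dots,D_k$ of $\Gamma[Y]$. We identify sets of hubs with the unions of their branch sets.

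For (1), we choose distinct hubs $v_1,\dots,v_k\in Y$ and disjoint groups of cells of weight in $(1,2]$, such that the types in group $j$ contain $v_j$. At each step, consider the unused cells whose type lies in $Y$ and contains a hub not yet chosen. They weigh at least $2^{k+1}(h2^{30k}-2^k)-2k>h$, so the next hub and group exist. The $j$th branch set consists of $D_j$, $v_j$, and group $j$.

For (2), at least $2^{30k}$ distinct types lie in $Y$, so Lemma~\ref{lem:address} applies to them. Give the address variable $x_j$ the branch set $D_j$. On each hub $v\in Y$ occurring in these types, put a variable $u_v$ and the clause $(x\text{ extends }\pi_v)\to u_v$. On one cell of type $S_\alpha$, put $s_\alpha$ and the clause $(\bigwedge_{v\in S_\alpha}u_v)\to s_\alpha$. The types $S_\alpha$ are distinct, so this is an $O(1)$-model. The address $\alpha$ forces $s_\alpha$. Making $u_v$ true only if $\alpha$ extends $\pi_v$ shows that it forces no other output.\qed
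\end{proof}

\section{Cliques from Solid Sets}\label{app:clique}

We build a clique model from constantly many smaller ones. Done naively, each level of this recursion would increase the constant of the model. The following rerooting lemma avoids that. It is essentially due to Robertson and Seymour \cite{gm13}, and we include their argument.

\begin{lemma}\label{lem:reroot}
Let a graph contain a $1$-model of $K_{2n}$ and a set $A$ of $n$ vertices. If the union of any $n$ branch sets is joined to $A$ by $n$ disjoint paths, then $K_n$ has a $1$-model rooted at $A$.
\end{lemma}
\begin{proof}
We prove the conclusion for any disjoint nonempty sets $D_1,\dots,D_{2n}$ such that
\begin{enumerate}
\item[(i)] each $D_j$ is connected, or all its components meet $A$;
\item[(ii)] any two of the sets are adjacent, or both meet $A$;
\item[(iii)] every separation $(P,Q)$ with $A\subseteq P$ and some $D_j\subseteq Q\setminus P$ has order at least $n$.
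\end{enumerate}
The given model satisfies (iii), since a smaller separation would have at least $n$ branch sets in $Q\setminus P$. Take a counterexample with the fewest vertices plus edges. Edges inside $A$ can be deleted, so $A$ is independent.

Suppose that a separation as in (iii) has order $n$ and $P\ne A$. Then $Q$ is a proper subset of the vertices. Each $D_i$ meets $Q$, as it equals or is adjacent to $D_j$. If a component of $D_i\cap Q$ misses $P$, then it is all of $D_i$ by (i). It follows that the sets $D_i\cap Q$ satisfy (i)--(iii) in the subgraph on $Q$, with $P\cap Q$ in place of $A$. So this subgraph has a model rooted at $P\cap Q$. By (iii) and Menger's theorem, it extends through $P$ to a model rooted at $A$, a contradiction.

Hence contracting an edge preserves (iii), as a violation would lift to a separation of the kind just excluded. By minimality, every edge therefore joins two different sets $D_j$. So each $D_j$ is a subset of $A$ or a single vertex outside $A$. The latter form a clique $K$ with $|K|\ge n$ that contains all neighbours of $A$. If some $A_0\subseteq A$ had a neighbourhood $K_0$ smaller than $A_0$, then $(A\cup K_0,V\setminus A_0)$ would violate (iii). By Hall's theorem $A$ can be matched into $K$, which gives the model.\qed
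\end{proof}

\begin{proof}[of Lemma~\ref{lem:clique}]
Put $t=\binom{32}2$ and $C=512t^3$. Let $r_0\ge32$ be a large constant and $c=\max(t,r_0)$. We use induction on $r$. Let $Z$ be the solid set.

Call a vertex set \emph{wide} if it is not contained in the light side of a separation of order less than $r$. Heavy sets are wide. By Lemma~\ref{lem:free}(2), any $r$ wide sets have distinct representatives that form a free set. So a $c$-model of $K_r$ with wide branch sets suffices. For $r\le r_0$, use the heavy component of $G$ for every branch set.

For $r>r_0$ put $s=k/8$, and apply Lemma~\ref{lem:split} with $M=4^s$, $b=r^{12}$, and $N'=2^{25k}$. Here $h\le2^k$, so $8p^2N'\le2^{185k+5}\le2^{200k}$ as required. In case (b), Lemma~\ref{lem:hub} gives a model with heavy branch sets.

\emph{Case (a).} Let $B$ be a bag of $\DD_r$ that is a balanced separator for $Z'$. Contract each component of $G-B$ to a vertex, which has degree at most $r$, and call the result $G^*$. Weight its vertices by the number of vertices of $Z'$ they represent. A balanced separator of $G^*$ gives one of $G$ at most $r$ times as large, by replacing contracted vertices by their neighbours. So $\tw(G^*)\ge r^{11}$.

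By Theorem~\ref{thm:rw}, $G^*$ has a $2$-model of a clique on $r(2r+1)+2$ vertices. The contracted vertices are independent, so at most two branch sets miss $B$. Merge the others in groups of $2r+1$ and undo the contractions. This gives a $2$-model of $K_r$ in $G$ with more than $r$ vertices of $B$ in each branch set.

Suppose that one of these lies in the light side $P$ of a separation $(P,Q)$ of order less than $r$. Then $|Q\cap B|\le r$, since $B$ is $(r,r)$-unbreakable. Each component of $G-(Q\cap(P\cup B))$ lies in $P$ or misses $B$. As $|Z'|\ge2q$, we have found a balanced separator for $Z'$ of size less than $2r$, a contradiction. So the branch sets are wide.

\emph{Case (c).} Fix a free set $A$ of size $s$, and for each $i$ a family $\mathcal P_i$ of $s$ disjoint paths from $A$ to $Y_i$. Put $\eta=1/(8t^2)$, and call a path \emph{long} if it meets more than $\eta M$ of the sets $U_j$.

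Suppose that some $\mathcal P_i$ has at least $s/(4t)$ long paths. By averaging, at least $\eta M/2$ sets $U_j$ each meet at least $\eta s/(8t)=r$ of them. As $\eta M/2^{s+1}\ge r$, some $r$ of these sets all meet the same $r$ paths. Pairing sets with paths gives a $2$-model of $K_r$ with heavy branch sets.

Otherwise choose $t$ distinct indices at random. Call $a\in A$ \emph{bad} if, for some chosen $i$, the path of $\mathcal P_i$ starting at $a$ meets a chosen $U_j$ with $j\ne i$. The expected number of bad vertices is at most $t\,(s/(4t)+2t\eta s)=s/2$. So we can fix indices, say $1,\dots,t$, and a set $A'$ of $r$ vertices that are not bad. In particular $A'$ misses $U_1,\dots,U_t$.

Divide $A'$ into $32$ equal groups, and let $A_1,\dots,A_t$ be the unions of two groups. Let $R_i$ be the vertex set of the $r/16$ paths of $\mathcal P_i$ that start in $A_i$. Let $G_i$ be the subgraph of $G\boxtimes K_c$ induced by
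\[
(U_i\times\{1,\dots,c\})\ \cup\ (R_i\times\{i\}).
\]
The graphs $G_i$ are pairwise disjoint. By induction, $G[U_i]$ has a $c$-model of $K_{r/8}$ rooted at a set that is free in $G[U_i]$. Lift it to a $1$-model in $G_i$.

Take any $r/16$ of its branch sets. Their roots can be linked inside $U_i$ to the ends in $Y_i$ of the paths from $A_i$, since both sets are free there. Concatenation gives paths from $A_i$ to these roots. They use each vertex of $U_i$ at most twice and each other vertex at most once. So they lift to disjoint paths in $G_i$ from $A_i\times\{i\}$ to the chosen branch sets. By Lemma~\ref{lem:reroot}, $G_i$ has a $1$-model of $K_{r/16}$ rooted at $A_i\times\{i\}$.

For each $a\in A'$, unite the branch sets rooted at copies of $a$. These unions are disjoint, and they are connected because the copies of $a$ are adjacent. Any two are adjacent, because any two vertices of $A'$ lie in a common $A_i$. Projecting to $G$ gives a $c$-model of $K_r$ rooted at the free set $A'$.\qed
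\end{proof}

\end{document}
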